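# The cost of guided proposals over long time spans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a diffusion with periodic drift, possibly integrated several times, is conditioned on a linear observation at time $T$. Guided proposals sample the resulting bridge correctly for every $T$. We ask how many proposals are needed when $T$ is large, and whether a better auxiliary process can reduce that number. We prove that the number is $T^{\theta+o(1)}$, where $\theta$ is an explicit multiple of the Dirichlet energy of the homogenisation corrector. We then find the smallest exponent attainable by any linear auxiliary process, and indeed by any guiding term that is polynomial in the state. It is positive unless the drift is constant. In contrast, multiplying the guiding term by a suitable periodic matrix keeps the number of proposals bounded. The results cover elliptic and hypo-elliptic models, partial observations and non-reversible drifts.

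## 1. Introduction

Let $\beta\colon\mathbb R^k\to\mathbb R^k$ be smooth and periodic, and let $W$ be a Wiener process in $\mathbb R^k$. Consider
$$
dX_{t,i}=X_{t,i+1}\,dt\quad(1\le i<n),\qquad X_{t,n}=Y_t,\qquad dY_t=\beta(Y_t)\,dt+dW_t, \tag{1.1}
$$
started at $X_0=x_0$. The process is uniformly elliptic for $n=1$ and hypo-elliptic for $n\ge2$. Any constant invertible dispersion matrix reduces to this case by a linear change of coordinates.

We view $X_t$ as the $n\times k$ matrix with rows $X_{t,i}'$. Given an $m\times n$ matrix $L$ of rank $m$, the task is to sample $X$ conditional on $LX_T=v$.

Bierkens, van der Meulen and Schauer [2] do this with *guided proposals*. A guiding term, computed from a linear auxiliary process, is added to the true drift, and a likelihood ratio corrects the error. In their Example 4.4 the performance is unaffected when $T$ is multiplied by ten. The auxiliary process in that example is stable, so its guiding term decays exponentially in $T-t$. Their twice integrated diffusion with multiple wells (Example 4.1) is of the form (1.1), and there the guiding term acts on every time scale. This suggests a question.

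> How does the number of guided proposals needed for one bridge grow with $T$, and can a better auxiliary process stop the growth?

The answer is simplest when $k=1$ and $\beta$ derives from a periodic potential. Let $\kappa\le1$ be the effective diffusivity of $Y$, and let $D$ be the integer in (2.1), which is $n^2$ for a full observation. Up to $o(1)$ in the exponents, we obtain the following.

| Guiding term used before time $T-1$ | Independent proposals needed |
|---|---|
| none | $T^{D/2}$ |
| the one of [2] | $T^{D(1-\kappa)/2}$ |
| the one of the homogenised process | $T^{D(1-\kappa)/(2\kappa)}$ |
| any polynomial in the state, of fixed degree | at least $T^{D(1-\kappa)/2}$ |
| the one of [2], divided by the periodic invariant density | bounded |

Thus the auxiliary process of [2] is the best linear one, although it has the wrong diffusivity on large scales. Giving it the right diffusivity makes matters worse.

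### 1.1. Literature review

Absolute continuity of bridges with respect to guided processes is studied in [9, 16, 2, 8]. These results concern a fixed $T$.

For ergodic elliptic diffusions, the coupling methods of [3, 4] have a cost linear in $T$. The process (1.1) is not ergodic. Blanchet, Jin and Liu [5] sample uniformly elliptic bridges exactly, with fixed endpoints, at a cost polynomial in $T$. They use a different construction.

The closest idea comes from rare event simulation. Dupuis, Spiliopoulos and Wang [10] observed that an importance sampling control for a multiscale diffusion should contain the solution of the cell problem. They proved logarithmic efficiency bounds for such controls in the small noise limit. See also [17], and [13] for moderate deviations. The form of our corrected guiding term is theirs. Our regime differs: the conditioning is exact and the observation is typical, so the costs above are invisible on an exponential scale.

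To our knowledge, the exact exponents, the lower bound over all auxiliary processes and the uniform bound for the corrected proposal are new, even for $n=1$. The principle that the log-likelihood ratio under the target determines the sample size is that of Chatterjee and Diaconis [6].

### 1.2. Approach

The true guiding term is the gradient of the logarithm of an unknown density. We never estimate this gradient pointwise. A Fourier argument gives a lower bound on the density of $LX_T$ and moment bounds for the bridge. The density bound limits the energy of the true guiding term.

We then apply Itô's formula to the Lyapunov function of [2], written in harmonic coordinates. This shows that an explicit term already accounts for all of that energy, up to a constant. The remainder therefore has bounded energy, and the main results follow from this fact.

### 1.3. A toy problem

The following informal computation explains the table. Take $n=k=1$ and $\beta=-\dot V$ with $V$ periodic. The guiding term of [2] is $U_t=(v-Y_t)/(T-t)$.

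Let $J$ be the derivative of the scale function, normalised to have average one over a period. The process is close to Gaussian in its natural scale, so the true guiding term should be close to $J(Y_t)U_t/\kappa$. Under the invariant law, both $J$ and $J^2$ have mean $\kappa$, and $U_t^2$ has mean about $\kappa/(T-t)$. Using $\Gamma U_t$ with constant $\Gamma$ should therefore cost relative entropy
$$
\tfrac12\,(1-2\kappa\Gamma+\kappa\Gamma^2)\log T .
$$
The minimum is at $\Gamma=1$, and it is positive if $\kappa<1$. The bridge is pulled mainly while it crosses a barrier, which a linear guiding term cannot imitate.

### 1.4. Outline

Section 2 states the results and Section 3 gives examples. Section 4 compares the bridge with the unconditioned process. Sections 5 and 6 contain the main proofs, and Section 7 discusses limitations. The appendices treat a fixed time span and the sampler.

### 1.5. Frequently used notation

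We write $\tau=T-t$. A prime denotes transposition, and a dot the derivative of a function of one variable. We set $\langle A,A_1\rangle=\operatorname{tr}(A'A_1)$ and $|A|^2=\langle A,A\rangle$.

The laws of $X$, of the bridge and of the guided proposal of [2] are $\mathbb P$, $\mathbb P^\star$ and $\mathbb P^\circ$. The canonical filtration is $(\mathcal F_t)$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

Positive constants $c$ may change from line to line. They may depend on $\beta$, $L$ and on the quantities $K$ and $\Gamma$ below, but never on $T$, $x_0$ or $v$.

## 2. Main results

**Assumption 2.1.** The drift $\beta$ is $C^\infty$ and periodic with respect to a lattice $\Lambda$ of rank $k$.

We use the following standard facts about $\mathcal L=\frac12\Delta+\beta'\nabla$ on the torus $\mathbb R^k/\Lambda$; see [1, Chapter 3].

- Its transition densities are smooth and positive.
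- It has a unique invariant law $\nu$, with smooth positive density, and convergence to $\nu$ is uniform in the starting point.
- For smooth $\phi$ with $\nu(\phi)=0$, the equation $\mathcal L\psi=\phi$ has a smooth solution.

Put $\bar\beta=\nu(\beta)$, $\eta=\beta-\bar\beta$ and $\bar Y_t=Y_t-\bar\beta t$. The *corrector* $\chi$ is a periodic solution of $\mathcal L\chi=-\eta$. Let $\nabla\chi$ be its Jacobian matrix and set
$$
J=I+\nabla\chi,\qquad \bar J=\nu(J),\qquad \bar a=\nu(JJ').
$$
The effective diffusivity $\bar a$ is positive definite, because the Lebesgue average of $J$ is $I$.

### 2.1. Guided proposals with a gain

Let $B$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Define
$$
g(\tau)=L\Big(\tfrac{\tau^{n-1}}{(n-1)!},\dots,\tau,1\Big)',\qquad C(\tau)=\int_0^\tau g(s)g(s)'\,ds,\qquad D=\deg\det C. \tag{2.1}
$$
The entries of $g$ are linearly independent polynomials, so $C(\tau)$ is positive definite for $\tau>0$. If $L$ selects the $j$-fold integrals of $Y$ for $j$ in some set, then $D$ is the sum of $2j+1$ over that set.

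As auxiliary process we take (1.1) with $\beta$ replaced by $\bar\beta$. Put
$$
z(t,x)=v-Le^{B\tau}x-\int_0^\tau g(s)\,ds\;\bar\beta' .
$$
For the auxiliary process started at $(t,x)$, the density of the observation and the guiding term are
$$
\tilde\rho(t,x)=\frac{\exp(-\frac12|C(\tau)^{-1/2}z(t,x)|^2)}{(2\pi)^{mk/2}(\det C(\tau))^{k/2}},\qquad
U(t,x)=\nabla_y\log\tilde\rho(t,x)=z(t,x)'C(\tau)^{-1}g(\tau).
$$
Write $Z_t=z(t,X_t)$, $\zeta_t=C(\tau)^{-1/2}Z_t$ and $U_t=U(t,X_t)$. Differentiation gives
$$
dZ_t=-g(\tau)\,d\bar Y_t' . \tag{2.2}
$$

**Assumption 2.2.** The points $x_0$ and $v$ may depend on $T$, but $|\zeta_0|\le K$ for a fixed $K$.

This says that the observation is typical. By Lemmas 4.1 and 4.2, it holds with probability close to one if $v$ is drawn from the model and $K$ is large. It also holds for fixed $x_0$ and $v$ if $\bar\beta=0$. Both assumptions are in force throughout.

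A proposal with guiding term $u$ is obtained by replacing the last equation in (1.1) with
$$
dY_t=\big(\beta(Y_t)+u(t,X_t)\big)\,dt+dW_t. \tag{2.3}
$$
The choice $u=U$ gives $\mathbb P^\circ$. Set $\Psi_t=\exp\int_0^t\eta(Y_s)'U_s\,ds$.

**Lemma 2.3.** *For all $T$, $x_0$ and $v$, the guided proposal extends continuously to $[0,T]$. The density of $LX_T$ at $v$ and the bridge have versions, continuous in $v$, given by*
$$
\rho(0,x_0)=\tilde\rho(0,x_0)\,\mathbb E^\circ\Psi_T,\qquad \frac{d\mathbb P^\star}{d\mathbb P^\circ}=\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\Psi_T .
$$
*Define $\rho(t,x)$ in the same way for a start at $(t,x)$.*

(a) *For $t<T$, the density of $\mathbb P^\star$ relative to $\mathbb P$ on $\mathcal F_t$ is $\rho(t,X_t)/\rho(0,x_0)$. Given $\mathcal F_t$, the remaining path is the bridge from $(t,X_t)$.*

(b) *If $T=1$, then $|\log \mathbb E^\circ\Psi_1|+\mathbb E^\star|\log(d\mathbb P^\star/d\mathbb P^\circ)|\le c(1+|Z_0|)$.*

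The formula for the likelihood ratio is that of [2]. Appendix A gives a direct proof, which does not need the bound $p\le C\tilde p$ on transition densities assumed there.

A *gain* is a smooth periodic function $\Gamma$ with values in the $k\times k$ matrices. Let $\mathbb P^\Gamma$ be the law of the proposal with guiding term $\Gamma(Y_t)U_t$ for $t<T-1$ and $U_t$ afterwards. Thus $\mathbb P^I=\mathbb P^\circ$. By Girsanov's theorem,
$$
w_\Gamma:=\frac{d\mathbb P^\star}{d\mathbb P^\Gamma}\ \propto\ \Psi_T\exp\Big(\int_0^{T-1}\big((I-\Gamma(Y_t))U_t\big)'dW_t-\frac12\int_0^{T-1}\big|(I-\Gamma(Y_t))U_t\big|^2dt\Big),
$$
where $W$ drives the proposal. So the weight is explicit up to a constant factor.

### 2.2. Growth of the likelihood ratio

Define
$$
\theta(\Gamma)=\frac D2\,\nu\Big(\big|J'\bar a^{-1/2}-\Gamma\bar a^{1/2}\big|^2\Big),\qquad \hat\Gamma=J'\bar a^{-1}.
$$

**Theorem 2.4.** *For every gain $\Gamma$ and all sufficiently large $T$,*
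$$
\mathbb E^\star\big|\log w_\Gamma-\theta(\Gamma)\log T\big|\le c\sqrt{\log T}.
$$
*For the gain $\hat\Gamma$ we have $\mathbb E^\star|\log w_{\hat\Gamma}|\le c$. In particular, the relative entropy of $\mathbb P^\star$ with respect to $\mathbb P^{\hat\Gamma}$ stays bounded as $T\to\infty$.*

Expanding the square gives the exponents without guiding and for the proposal of [2]:
$$
\theta(0)=\frac{kD}2,\qquad \theta(I)=\frac D2\operatorname{tr}(I-2\bar J+\bar a)=\frac D2\,\nu\big(|\nabla\chi|^2\big).
$$
The best constant gain is $\Gamma_*=\bar J'\bar a^{-1}$, with exponent
$$
\theta_*=\frac D2\Big(k-\operatorname{tr}(\bar J'\bar a^{-1}\bar J)\Big).
$$
It vanishes only if $J$ is constant, that is, only if $\beta$ is constant.

### 2.3. A lower bound for all linear auxiliary processes

Let $\mathcal U_d(T)$ be the set of guiding terms on $[0,T-1]$ with two properties: $u(t,x)$ is a polynomial in $x$ of degree at most $d$, with bounded measurable coefficients in $t$, and (2.3) does not explode. The coefficients and their bounds may depend arbitrarily on $T$, $x_0$, $v$ and $\beta$.

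Every linear auxiliary process, with or without artificial observation noise, yields an element of $\mathcal U_1(T)$. For $u\in\mathcal U_d(T)$, let $w^u$ be the density of $\mathbb P^\star$ relative to the proposal on $\mathcal F_{T-1}$.

**Theorem 2.5.** *Suppose $\beta$ is not constant. For every $d$ and every $\varepsilon>0$,*
$$
\lim_{T\to\infty}\ \sup_{u\in\mathcal U_d(T)}\mathbb P^\star\big(w^u\le T^{\theta_*-\varepsilon}\big)=0 .
$$

The exponent is sharp for $d\ge1$, because the affine guiding term $\Gamma_*U$ attains it.

### 2.4. The number of iterations

The sampler in [2, Section 4] is the preconditioned Crank–Nicolson method [7], applied to the driving Wiener path. It starts from one proposal. From the current path $\omega$ it proposes $\alpha\omega+\sqrt{1-\alpha^2}\,W$, with $W$ a fresh Wiener path, and accepts according to the ratio of weights. The value $\alpha=0$ gives independent proposals.

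Fix $\delta\in(0,1)$. Let $N_T\ge1$ be the least number of iterations after which the sampled path is within $\delta$ of $\mathbb P^\star$ in total variation.

**Corollary 2.6.**

(a) *For $\alpha=0$ and any gain, $N_T=T^{\theta(\Gamma)+o(1)}$. For the gain $\hat\Gamma$, $N_T$ stays bounded.*

(b) *Fix $d$ and $\alpha\in[0,1)$. For any guiding terms in $\mathcal U_d(T)$, however they are continued after $T-1$,*
$$
N_T\ge T^{\theta_*(1-\alpha)/(1+\alpha)-o(1)} .
$$

## 3. Tractable models

**Example 3.1. Periodic potentials.** Let $\beta=-\nabla V$ with $V$ periodic. Then $\nu\propto e^{-2V}$ and $\bar\beta=0$.

Each row of $e^{-2V}J$ is divergence free. Integration by parts gives $\nu(J\,\nabla\chi')=0$, and hence the Einstein relation $\bar J=\bar a$. Therefore $\Gamma_*=I$ and
$$
\theta_*=\theta(I)=\frac D2\operatorname{tr}(I-\bar a),\qquad \theta(\bar a^{-1})=\frac D2\operatorname{tr}(\bar a^{-1}-I).
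$$
The gain $\bar a^{-1}$ corresponds to the Gaussian density of the homogenised process. It is strictly worse than $I$ unless $V$ is constant.

For $k=1$, write $\operatorname{av}$ for the average over a period. Then $J=e^{2V}/\operatorname{av}(e^{2V})$, so
$$
\kappa=\bar a=\frac1{\operatorname{av}(e^{2V})\operatorname{av}(e^{-2V})},\qquad \hat\Gamma(y)=e^{2V(y)}\operatorname{av}(e^{-2V}).
$$
Here $\hat\Gamma$ is the reciprocal of the invariant density, normalised to have average one. This gives the table in the introduction.

**Example 3.2. The twice integrated diffusion with multiple wells.** Take $n=3$, $k=1$ and $\beta(y)=-6\sin(2\pi y)$. This is Example 4.1 of [2], with the noise level set to one. Then $\kappa=I_0(6/\pi)^{-2}\approx0.218$, where $I_0$ is the modified Bessel function.

| Observation | $D$ | $\theta(0)$ | $\theta(I)=\theta_*$ | $\theta(1/\kappa)$ | $\theta(\hat\Gamma)$ |
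|---|---|---|---|---|---|
| all components | 9 | 4.5 | 3.52 | 16.1 | 0 |
| smoothest component | 5 | 2.5 | 1.96 | 8.97 | 0 |

In this hypo-elliptic example the standard proposal does not even have the right order of magnitude.

**Proposition 3.3.** *Let $n=3$, $k=1$, $L=I$ and $\beta=-\dot V$ with $V$ periodic. Fix $x_0$ and $v$, and suppose $\kappa<(5+\sqrt{241})/54\approx0.380$. Then $T^{-1/2}\sup_{t\le T-1}|Y_t|$ is tight under $\mathbb P^\star$, but tends to infinity in probability under $\mathbb P^\circ$.*

**Example 3.4. Incompressible flows.** If $\operatorname{div}\beta=0$, then $\nu$ is uniform and $\bar J=I$. Now the homogenised gain is the best constant one:
$$
\Gamma_*=\bar a^{-1},\qquad\theta_*=\frac D2\operatorname{tr}(I-\bar a^{-1}),\qquad\theta(I)=\frac D2\operatorname{tr}(\bar a-I).
$$
For the shear flow $\beta(y)=(A\sin y_2,0)'$ we have $\chi=(2A\sin y_2,0)'$. Hence $\theta(I)=DA^2$, while $\theta(0)=D$. For $|A|>1$ the standard guided proposal is worse, by a power of $T$, than not guiding at all until time $T-1$.

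## 4. Comparison of the bridge with the unconditioned process

### 4.1. Preliminary estimates

**Lemma 4.1.** *For $0\le s\le\tau$,*
$$
|C(\tau)^{-1/2}g(s)|\le c\tau^{-1/2},\qquad |C(\tau)^{-1/2}\dot g(s)|\le c\tau^{-3/2},\qquad C(2\tau)\le c\,C(\tau).
$$
*Moreover $C(T)^{-1}\to0$ as $T\to\infty$. The function $q=g'C^{-1}g$ satisfies $q\le c\tau^{-1}$, $|\dot q|\le c\tau^{-2}$ and $\int_1^Tq=D\log T+O(1)$.*

*Proof.* For a unit vector $\xi$, the polynomial $\xi'C(\tau)^{-1/2}g$ has degree less than $n$ and norm one in $L^2[0,\tau]$. Rescaling to $[0,1]$ and the equivalence of norms on such polynomials give the displayed bounds. Integrating the square of the first over $s\in[0,1]$ gives $C(1)\le cT^{-1}C(T)$. Finally, $\dot q=2\dot g'C^{-1}g-q^2$, and $q$ is the derivative of $\log\det C$. ∎

**Lemma 4.2.** *The following hold under $\mathbb P$, for arbitrary starting points.*

(a) *If $f$ is a real polynomial of degree less than $n$ and $p\ge2$, then*
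$$
\Big\|\int_s^tf\,d\bar Y\Big\|_p\le c_p(1+t-s)^{1/2}\sup_{[s,t]}|f| .
$$

(b) *Let $G_S=\big(S^{-1/2}\int_0^S(1-s/S)^j\,d\bar Y_s\big)_{0\le j<n}$. As $S\to\infty$, the pair $(G_S,\,Y_S\bmod\Lambda)$ converges in law to an independent pair $(G,Y_\infty)$. Here $Y_\infty\sim\nu$, and $G=\big(\int_0^1(1-s)^j\bar a^{1/2}dW_s\big)_j$ is nondegenerate Gaussian. The starting point may vary with $S$.*

*Proof.* By Itô's formula, $d\bar Y=J(Y)\,dW-d\chi(Y)$. For (a), apply the Burkholder–Davis–Gundy inequality to the first term and integrate the second by parts. The total variation of $f$ is at most $2n\sup|f|$.

For (b), solve $\mathcal L\psi=JJ'-\bar a$. Itô's formula shows that $\int_0^t(JJ'(Y_s)-\bar a)\,ds$ has $L^2$ norm at most $c(1+\sqrt t)$. The martingale central limit theorem then gives $G_S\Rightarrow G$. By (a), omitting the last $\sqrt S$ units of time changes $G_S$ by $o(1)$. The conditional law of $Y_S\bmod\Lambda$ given $\mathcal F_{S-\sqrt S}$ tends uniformly to $\nu$, which gives independence. ∎

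### 4.2. A Fourier estimate

Call $F$ a *half-path functional* if it is a function of the path of $Y\bmod\Lambda$ on $[0,T/2]$, or a function of that path on $[T/2,T-1]$. Such a path determines the increments of $Y$ on the same interval.

We follow the classical route to local limit theorems, through Fourier-twisted transition operators and band-limited test functions. Here the twist depends on time.

**Lemma 4.3.** *There is $r_0\in(0,1]$ such that, for $T\ge4$, every $\xi\in\mathbb R^{m\times k}$ with $|\xi|\le r_0$ and every half-path functional $F$,*
$$
\big|\mathbb E\big[Fe^{i\langle\xi,Z_{T-1}\rangle}\big]\big|\le c\,\|F\|_2\exp\Big(-c^{-1}\min\big(|C(T)^{1/2}\xi|^2,\,T\big)\Big).
$$

*Proof.* By (2.2), $\langle\xi,Z_{T-1}\rangle$ is a constant plus $\int_0^{T-1}f'\,dY$, where $f(s)=-\xi'g(T-s)$. Let $[s_1,s_2]$ be $[T/2,3T/4]$ if $F$ depends on the first half, and $[T/4,T/2]$ otherwise. Let $\lambda_1,\dots,\lambda_k$ be a basis of $\Lambda$ and put $\Omega(f)=\sum_j(1-\cos\lambda_j'f)$.

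*Step 1: contraction on $[s_1,s_2]$.* For smooth periodic $\phi$, set
$$
\phi_s(y)=\mathbb E\Big[e^{i\int_s^{s_2}f'dY}\phi(Y_{s_2})\,\Big|\,Y_s=y\Big].
$$
This solves $\partial_s\phi_s+\frac12(\nabla+if)^2\phi_s+\beta'(\nabla+if)\phi_s=0$. Consequently
$$
(\partial_s+\mathcal L)|\phi_s|^2=|(\nabla+if)\phi_s|^2 .
$$
Every Fourier frequency $l$ of the torus satisfies $\Omega(f)=\Omega(f+l)\le c|f+l|^2$. Integrate the last display against $\nu$, which is comparable to Lebesgue measure, and use Parseval's identity. This gives $\partial_s\nu(|\phi_s|^2)\ge c^{-1}\Omega(f(s))\,\nu(|\phi_s|^2)$. Hence
$$
\|\phi_{s_1}\|_{L^2(\nu)}\le\exp\Big(-c^{-1}\int_{s_1}^{s_2}\Omega(f)\,ds\Big)\|\phi\|_{L^2(\nu)}. \tag{4.1}
$$
By density, (4.1) holds for all $\phi\in L^2(\nu)$.

*Step 2: inserting $F$.* Write $Fe^{i\int_0^{T-1}f'dY}=F_1\,e^{i\int_{s_1}^{s_2}f'dY}F_2$, where $F_1$ depends on the path before $s_1$ and $F_2$ on the path after $s_2$. One of them has modulus $|F|$ and the other modulus one.

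By the Markov property, the expectation equals $\mathbb E[F_1\phi_{s_1}(Y_{s_1})]$ with $\phi(y)=\mathbb E[F_2\mid Y_{s_2}=y]$. For $s\ge1$, the law of $Y_s\bmod\Lambda$ has a $\nu$-density in $[1/c,c]$. By Cauchy–Schwarz, the expectation is therefore bounded by $c\|F\|_2$ times the exponential in (4.1).

*Step 3: the exponent.* Let $\mathcal I$ be $[1/4,1/2]$ or $[1/2,3/4]$. Let $P$ be a real polynomial of degree less than $n$ with $|P(0)|\le1$, and put $\|P\|=\sup_{[0,1]}|P|$. We claim
$$
\int_{\mathcal I}(1-\cos P)\ge c^{-1}\min(\|P\|^2,1). \tag{4.2}
$$
For $\|P\|\le2$, use $1-\cos P\ge P^2/4$ and the equivalence of norms. As $\|P\|\to\infty$, also $\|P-P(0)\|\to\infty$, so $\int_{\mathcal I}\cos P\to0$ by van der Corput's lemma. The remaining polynomials form a compact set, and none of them is constant. The integral is positive and continuous on that set. This proves (4.2).

Apply (4.2) to $P_j(s)=\lambda_j'\xi'g(Ts)$, with $r_0$ so small that $|P_j(0)|\le1$. We obtain
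$$
\int_{s_1}^{s_2}\Omega(f)\,ds\ge c^{-1}\min\Big(\int_0^T|\xi'g(s)|^2ds,\ T\Big).
$$
The integral on the right is $|C(T)^{1/2}\xi|^2$. ∎

### 4.3. Consequences for the bridge

**Proposition 4.4.** *For all sufficiently large $T$:*

(a) $\rho(0,x_0)\ge c^{-1}T^{-kD/2}$;

(b) $\mathbb E^\star F\le c\|F\|_2$ *for every half-path functional $F\ge0$;*

(c) $\mathbb E^\star|\zeta_t|^p\le c_p$ *for all $p\ge1$ and $0\le t\le T-1$.*

*Proof.* Lemma 2.3(b) gives
$$
c^{-1}e^{-c|Z_{T-1}|^2}\le\rho(T-1,X_{T-1})\le c\,e^{-|Z_{T-1}|^2/c}. \tag{4.3}
$$
Choose a real Schwartz function $\psi$ on $\mathbb R^{m\times k}$ with $\psi\ge1$ on the unit ball and with spectrum in $\{|\xi|\le r_0/2\}$. A multiple of the Fourier transform of an even nonnegative bump function will do.

(a) Put $H(z)=(R^2-|z|^2)\psi(z)^2$, with $R$ so large that $\int H>0$. Write $H(z)=\int e^{i\langle\xi,z\rangle}\hat H(\xi)\,d\xi$. Then $\hat H$ is smooth and supported in $\{|\xi|\le r_0\}$, and $\hat H(0)>0$. A change of variables gives
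$$
(\det C(T))^{k/2}\,\mathbb EH(Z_{T-1})=\int\hat H\big(C(T)^{-1/2}\xi\big)\,\mathbb E\,e^{i\langle\xi,\,C(T)^{-1/2}Z_{T-1}\rangle}\,d\xi. \tag{4.4}
$$

Take any sequence $T\to\infty$ with admissible $x_0$ and $v$. The entries of $s\mapsto\sqrt T\,C(T)^{-1/2}g(Ts)$ are orthonormal polynomials on $[0,1]$. Along a subsequence they converge, and so does $\zeta_0$. By (2.2) and Lemma 4.2, $C(T)^{-1/2}Z_{T-1}$ then converges in law to a nondegenerate Gaussian matrix.

By Lemma 4.3, the integrand in (4.4) is at most $ce^{-|\xi|^2/c}$ where $|\xi|^2\le T$. Elsewhere it is at most $ce^{-T/c}$, and its support has polynomial volume. So (4.4) converges to $(2\pi)^{mk}\hat H(0)$ times the Gaussian density at zero, which is positive. Hence (4.4) is bounded away from zero for large $T$.

Since $H\le c\,\mathbf 1\{|z|\le R\}$, we get $\mathbb P(|Z_{T-1}|\le R)\ge c^{-1}T^{-kD/2}$. Now use (4.3) and $\rho(0,x_0)=\mathbb E\rho(T-1,X_{T-1})$.

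(b) Fourier inversion and Lemma 4.3 give, uniformly in $z$,
$$
\mathbb E\big[F\,\mathbf 1\{|Z_{T-1}-z|\le1\}\big]\le\mathbb E\big[F\psi(Z_{T-1}-z)^2\big]\le c\|F\|_2\,T^{-kD/2}.
$$
Cover the space by unit balls centred on a grid. Summing with the help of (4.3), part (a) and Lemma 2.3(a), we find for every $p\ge0$
$$
\mathbb E^\star\big[F(1+|Z_{T-1}|)^p\big]\le c_p\|F\|_2. \tag{4.5}
$$

(c) For $t\ge T/2$, write
$$
\zeta_t=C(\tau)^{-1/2}Z_{T-1}+\int_t^{T-1}C(\tau)^{-1/2}g(T-s)\,d\bar Y_s' .
$$
The first term is at most $c|Z_{T-1}|$. The second is a half-path functional, and its $\mathbb P$-moments are bounded by Lemmas 4.1 and 4.2(a). So (4.5) applies to both terms.

For $t\le T/2$, use instead
$$
\zeta_t=C(\tau)^{-1/2}Z_0-\int_0^tC(\tau)^{-1/2}g(T-s)\,d\bar Y_s' .
$$
Here $C(\tau)^{-1}\le c\,C(T)^{-1}$. The first term is bounded by Assumption 2.2, and the second is treated as before. ∎

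## 5. Proof of Theorem 2.4

In this section we work under $\mathbb P^\star$, and integrals without limits run over $[0,T-1]$. Periodic functions are evaluated at $Y_t$, and $g$, $C$, $q$ at $\tau\ge1$.

### 5.1. The energy of the true guiding term

By (4.3) and Proposition 4.4(a), the positive $\mathbb P$-martingale $\rho(t,X_t)/\rho(0,x_0)$ is at most $cT^{kD/2}$ on $[0,T-1]$. Martingale representation and Girsanov's theorem give an adapted process $r$ and a $\mathbb P^\star$-Wiener process $W^\star$ with
$$
dY=(\beta+r)\,dt+dW^\star,\qquad \log\frac{\rho(t,X_t)}{\rho(0,x_0)}=\int_0^tr'dW^\star+\frac12\int_0^t|r|^2ds .
$$
Localising and taking expectations yields
$$
\mathbb E^\star\!\int|r|^2dt\le kD\log T+c. \tag{5.1}
$$

Put
$$
e_t=r_t-\hat\Gamma(Y_t)U_t,\qquad \mathcal E=\mathbb E^\star\!\int|e|^2dt .
$$
By Lemma 4.1, $|U_t|\le c|\zeta_t|\tau^{-1/2}$. Hence $\mathbb E^\star\int|U|^2dt\le c\log T$, and $\mathcal E$ is finite. We shall show that $\mathcal E$ is bounded in $T$.

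Write $A\approx A_1$ if $\mathbb E^\star|A-A_1|\le c(1+\sqrt{\mathcal E})$. Write $O_*(a)$ for an adapted process bounded by $c(1+|\zeta_t|)^c\,a$. We have $|r|\le|e|+O_*(\tau^{-1/2})$. Proposition 4.4(c), Cauchy–Schwarz and the Itô isometry therefore give
$$
\int O_*(\tau^{-3/2})\,dt\approx0,\qquad\int O_*(\tau^{-1})\,|r|\,dt\approx0,\qquad\int O_*(\tau^{-1})\,dW^\star\approx0. \tag{5.2}
$$
The values of an $O_*(1)$ process at times $0$ and $T-1$ are also $\approx0$.

**Lemma 5.1.** *Let $\phi$ be smooth and periodic, and let $H$ be either $q$ or an entry of $UU'$. Then $\int\phi H\,dt\approx\nu(\phi)\int H\,dt$.*

*Proof.* From (2.2),
$$
dU=\big(qU-Z'C^{-1}\dot g\big)\,dt-q\,\big((\eta+r)\,dt+dW^\star\big). \tag{5.3}
$$
The first bracket is $O_*(\tau^{-3/2})$ by Lemma 4.1. For either choice of $H$ it follows that
$$
H=O_*(\tau^{-1}),\qquad dH=O_*(\tau^{-3/2})(1+|r|)\,dt+O_*(\tau^{-3/2})\,dW^\star .
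$$
Solve $\mathcal L\psi=\phi-\nu(\phi)$. Then
$$
(\phi-\nu(\phi))H\,dt=d(\psi H)-H\,\nabla\psi'(r\,dt+dW^\star)-\psi\,dH-d[\psi,H].
$$
The first term on the right integrates to boundary values, and (5.2) covers the other three. ∎

### 5.2. Identification of the guiding term

**Proposition 5.2.** *We have $\mathcal E\le c$ and*
$$
\mathbb E^\star\Big|\int UU'\,dt-D\bar a\log T\Big|\le c\sqrt{\log T}. \tag{5.4}
$$

*Proof.* Set
$$
\hat Z=Z-g\chi',\qquad Q=\hat Z'C^{-1}\hat Z,\qquad\hat U=\hat Z'C^{-1}g=U-q\chi .
$$
Then $Q=O_*(1)$. The process $A=\bar Y+\chi$ satisfies $dA=J(r\,dt+dW^\star)$, and (2.2) gives
$$
d\hat Z=-g\,dA'+\dot g\chi'\,dt .
$$
Since $\frac d{dt}C(\tau)^{-1}=C^{-1}gg'C^{-1}$, Itô's formula yields
$$
dQ=\big(\hat U\hat U'+qJJ'+O_*(\tau^{-3/2})\big)\,dt-\hat U\,dA'-dA\,\hat U' .
$$

Integrate this identity. The left side is $\approx0$. By (5.2) we may replace $\hat U$ with $U$. Lemmas 4.1 and 5.1 give $\int qJJ'\,dt\approx D\bar a\log T$. Since $Jr=JJ'\bar a^{-1}U+Je$, Lemma 5.1 also gives
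$$
\int JrU'\,dt\approx\int(UU'+JeU')\,dt .
$$
With $M=\int U\,(J\,dW^\star)'$, we conclude that
$$
\int\big(UU'+JeU'+Ue'J'\big)\,dt+M+M'\approx D\bar a\log T. \tag{5.5}
$$

Here $\mathbb E^\star M=0$ and $\mathbb E^\star|M|^2\le c\log T$. Multiply (5.5) by $\bar a^{-1}$, and take traces and expectations. By Lemma 5.1, $\int U'\bar a^{-1}U\,dt\approx\int|\hat\Gamma U|^2dt$. Therefore
$$
\mathbb E^\star\!\int\big(|\hat\Gamma U|^2+2e'\hat\Gamma U\big)\,dt\ \ge\ kD\log T-c(1+\sqrt{\mathcal E}).
$$
The left side equals $\mathbb E^\star\int|r|^2dt-\mathcal E$. On comparing with (5.1), the logarithms cancel and leave $\mathcal E\le c(1+\sqrt{\mathcal E})$. As $\mathcal E$ is finite, $\mathcal E\le c$.

It follows that $\mathbb E^\star\int|e||U|\,dt\le c\sqrt{\log T}$. Now (5.4) follows from (5.5). ∎

### 5.3. Completion of the proof

Put $\Gamma_0=\hat\Gamma-\Gamma$ and $h=r-\Gamma U=\Gamma_0U+e$. Splitting the likelihood ratio at time $T-1$ gives
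$$
\log w_\Gamma=\int h'dW^\star+\frac12\int|h|^2dt+\log w_{\rm end}. \tag{5.6}
$$
Here $w_{\rm end}$ is the density of the bridge relative to the guided proposal, both started at $(T-1,X_{T-1})$. Lemma 2.3 and (4.5) give $\mathbb E^\star|\log w_{\rm end}|\le c$.

If $\Gamma=\hat\Gamma$, then $h=e$, and all three terms in (5.6) are bounded in $L^1(\mathbb P^\star)$.

For general $\Gamma$, the stochastic integral has $L^2(\mathbb P^\star)$ norm at most $c\sqrt{\log T}$. By Lemma 5.1 and Proposition 5.2, the following four quantities agree up to $c\sqrt{\log T}$ in $L^1(\mathbb P^\star)$:
$$
\int|h|^2dt,\qquad\int|\Gamma_0U|^2dt,\qquad\operatorname{tr}\Big(\nu(\Gamma_0'\Gamma_0)\int UU'\,dt\Big),\qquad D\operatorname{tr}\big(\nu(\Gamma_0'\Gamma_0)\bar a\big)\log T .
$$
The last one is $2\theta(\Gamma)\log T$. ∎

## 6. Proofs of Theorem 2.5, Corollary 2.6 and Proposition 3.3

### 6.1. Polynomials cannot follow the corrector

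Put $\Sigma=\bar a-\bar J\bar J'$ and $c_0=4\sup|J|^2$. For $b\in\mathbb R^k$, the number $b'\Sigma b$ is the minimum of $\nu(|J'b-y|^2)$ over $y\in\mathbb R^k$. Also $D\operatorname{tr}(\Sigma\bar a^{-1})=2\theta_*$.

**Lemma 6.1.** *For every $d$ and $\varepsilon>0$ there is $S\ge1$ with the following property. For all starting points, all $b\in\mathbb R^k$ and all polynomial maps $\ell$ of degree at most $d$,*
$$
\mathbb E\min\big(|J(Y_S)'b-\ell(X_S)|^2,\ c_0|b|^2\big)\ge b'\Sigma b-\varepsilon|b|^2 .
$$

*Proof.* Suppose not. Then there are counterexamples along a sequence $S\to\infty$. By homogeneity and compactness we may take unit vectors $b_S\to b$.

The state $X_S$ is a deterministic affine function of the vector $G_S$ of Lemma 4.2. So $\ell_S(X_S)=P_S(G_S)$ for a polynomial map $P_S$ of degree at most $d$. After passing to a subsequence, one of two cases holds.

In the first case $\|P_S\|\to\infty$ and $P_S/\|P_S\|\to P\ne0$. Since $P(G)\ne0$ almost surely, $|P_S(G_S)|\to\infty$ in probability. The expectation then tends to $c_0\ge b'\Sigma b$.

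In the second case $P_S\to P$, and the expectation tends to $\mathbb E\min(|J(Y_\infty)'b-P(G)|^2,c_0)$. Let $\Pi$ be the projection onto the ball of radius $\sup|J|$. The minimum is at least $|J(Y_\infty)'b-\Pi P(G)|^2$. By independence of $G$ and $Y_\infty$, the limit is at least $b'\Sigma b$.

Both cases contradict the choice of the sequence. ∎

### 6.2. Proof of Theorem 2.5

Fix $\varepsilon>0$ and take $S$ from Lemma 6.1. In this proof constants may depend on $S$, but not on $u$. For $S\le t\le T-1$, define
$$
b_t=\bar a^{-1}U_{t-S},\qquad F_t=\min\big(|J(Y_t)'b_t-u(t,X_t)|^2,\ c_0|b_t|^2\big),\qquad \bar F_t=\mathbb E^\star[F_t\mid\mathcal F_{t-S}].
$$
Integrals without limits now run over $[S,T-1]$. By Proposition 4.4(c), $\mathbb E^\star|b_t|^4\le c\tau^{-2}$.

*Step 1: short pieces of the bridge are almost unconditioned.* Given $\mathcal F_{t-S}$, compare the laws of the path on $[t-S,t]$ under $\mathbb P^\star$ and $\mathbb P$. By Pinsker's inequality, their total variation distance is at most $\delta_t$, where
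$$
\delta_t^2=\tfrac14\,\mathbb E^\star\Big[\int_{t-S}^t|r|^2ds\,\Big|\,\mathcal F_{t-S}\Big].
$$
Lemma 6.1 therefore gives
$$
\bar F_t\ge b_t'\Sigma b_t-(\varepsilon+c_0\delta_t)|b_t|^2 .
$$
By (5.1), $\mathbb E^\star\int\delta_t^2\,dt\le c\log T$. Cauchy–Schwarz then gives $\mathbb E^\star\int\delta_t|b_t|^2dt\le c\sqrt{\log T}$.

*Step 2: concentration.* The variables $F_t-\bar F_t$ and $F_s-\bar F_s$ are orthogonal when $|t-s|\ge S$. Hence
$$
\mathbb E^\star\Big(\int(F_t-\bar F_t)\,dt\Big)^2\le2S\int\mathbb E^\star F_t^2\,dt\le c .
$$
By (5.4), $\int b_tb_t'\,dt$ equals $D\bar a^{-1}\log T$ up to $c\sqrt{\log T}$ in $L^1(\mathbb P^\star)$. Combining these estimates with Step 1,
$$
\int F_t\,dt\ge\big(2\theta_*-\varepsilon D\operatorname{tr}\bar a^{-1}\big)\log T-R,\qquad\text{where }\ \mathbb E^\star|R|\le c\sqrt{\log T}. \tag{6.1}
$$

*Step 3: removing the delay.* Since $\mathcal E\le c$, we have $\mathbb E^\star\int_{t-S}^t|r|^2ds\le c$. So (5.3) gives $\mathbb E^\star|U_t-U_{t-S}|^2\le c\tau^{-2}$. It follows that $\mathbb E^\star\int|r_t-J(Y_t)'b_t|^2dt\le c$.

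Put $h_t=r_t-u(t,X_t)$ and $\sigma=\int_0^{T-1}|h|^2dt$. The triangle inequality in $L^2(dt)$ gives
$$
\sqrt\sigma\ge\Big(\int F_t\,dt\Big)^{1/2}-\Big(\int|r_t-J(Y_t)'b_t|^2dt\Big)^{1/2}.
$$
In (6.1), $\varepsilon$ was arbitrary. So for every $\varepsilon_1>0$ we have $\mathbb P^\star(\sigma\ge(2\theta_*-\varepsilon_1)\log T)\to1$, uniformly in $u$.

*Step 4: the likelihood ratio.* The integral $\int_0^{T-1}|u(t,X_t)|^2dt$ is finite on every continuous path. Hence the proposal is equivalent to $\mathbb P$ on $\mathcal F_{T-1}$, and
$$
\log w^u=\int_0^{T-1}h'dW^\star+\frac\sigma2 .
$$
By the Dambis–Dubins–Schwarz theorem this equals $\mathcal B_\sigma+\sigma/2$ for a scalar Brownian motion $\mathcal B$. Since $\sup_{s\ge s_0}|\mathcal B_s|/s\to0$ in probability as $s_0\to\infty$, the theorem follows. ∎

### 6.3. Proof of Corollary 2.6

For the upper bound in (a), apply Lemma B.1(a) with $R=T^{\theta(\Gamma)+\varepsilon}$ and $N=\lceil T^{\theta(\Gamma)+2\varepsilon}\rceil$. For the gain $\hat\Gamma$, Theorem 2.4 gives $\mathbb P^\star(w_{\hat\Gamma}>R)\le c/\log R$. So $R$ and $N$ can be chosen independently of $T$.

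For (b) we may assume $\theta_*>0$. Let $A=\{w^u>T^{\theta_*-\varepsilon}\}$. By Markov's inequality, $A$ has probability at most $T^{-\theta_*+\varepsilon}$ under the proposal. By Theorem 2.5, $\mathbb P^\star(A)\to1$. After $N_T$ iterations the sampler must give $A$ probability at least $1-\delta-o(1)$. Lemma B.1(b) now gives the claim.

The lower bound in (a) follows in the same way from Theorem 2.4. ∎

### 6.4. Proof of Proposition 3.3

For tightness, apply Proposition 4.4(b) to $T^{-1/2}$ times the oscillation of $Y$ on each half of $[0,T-1]$. These variables are bounded in $L^2(\mathbb P)$, by Doob's inequality for $Y+\chi(Y)$.

For the proposal we use the change of measure argument of Lebowitz and Rost [12]. Put $X^T_i(s)=T^{i-7/2}X_{sT,i}$ and $W^T(s)=T^{-1/2}W_{sT}$. Under $\mathbb P$, the martingale functional central limit theorem shows that $(X^T_3,W^T)$ converges to a planar Brownian motion $(\bar X_3,\bar W)$. Its variances are $\kappa$ and $1$, and its covariance is $\bar J=\kappa$.

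Fix $s_0<1$. Uniformly on $[0,s_0]$, we have $\sqrt T\,U_{sT}=\bar U(s,X^T(s))+o(1)$, where
$$
\bar U(s,x)=-\frac{60x_1}{(1-s)^3}-\frac{36x_2}{(1-s)^2}-\frac{9x_3}{1-s}.
$$
If adapted continuous integrands converge in law jointly with their Wiener integrators, then the stochastic integrals converge jointly with them [11, Theorem 2.2]. So the density of $\mathbb P^\circ$ on $\mathcal F_{s_0T}$ converges, jointly with $X^T$, to the stochastic exponential of $\int\bar U\,d\bar W$. This exponential has mean one, by Novikov's condition on short intervals.

By Le Cam's third lemma and Girsanov's theorem, $X^T$ converges under $\mathbb P^\circ$ on $[0,s_0]$ to the Gaussian process
$$
d\bar X_1=\bar X_2\,ds,\qquad d\bar X_2=\bar X_3\,ds,\qquad d\bar X_3=\kappa\,\bar U(s,\bar X)\,ds+\sqrt\kappa\,d\mathcal B,\qquad \bar X(0)=0 .
$$

The noise-free system has the solution $x_1=(1-s)^{\mu+2}$ whenever
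$$
\mu(\mu+1)(\mu+2)=\kappa(9\mu^2-9\mu+6).
$$
By Vieta's formulas, the three roots satisfy
$$
\prod_{i<j}(\mu_i+\mu_j)=(9\kappa-3)(9\kappa+2)-6\kappa=3(27\kappa^2-5\kappa-2).
$$
This is negative under our assumption, so some root has negative real part. That root is neither $-1$ nor $-2$. Taking real or imaginary parts, we obtain a real noise-free solution whose third coordinate is unbounded as $s\uparrow1$.

The system is controllable, so $\bar X(1/2)$ is nondegenerate. It is also independent of the later noise. Hence the variance of $\bar X_3(s)$ is unbounded. For every $R$,
$$
\limsup_{T\to\infty}\mathbb P^\circ\Big(\sup_{t\le T-1}|Y_t|\le R\sqrt T\Big)\le\inf_{s<1}\Pr\big(|\bar X_3(s)|\le R\big)=0 .
$$
This proves the proposition. ∎

## 7. Discussion

### 7.1. What is counted

We count continuous-time proposals, each of which is one solution of an SDE on $[0,T]$. Discretisation error is not analysed. The gain $\hat\Gamma$ requires one cell problem, which does not involve $T$, $n$, $L$ or the data.

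The uniform bound concerns relative entropy and total variation. We do not claim that the weights have uniformly bounded variance.

### 7.2. Scope of the lower bound

Theorem 2.5 shows that tuning the linear auxiliary process cannot remove the polynomial growth. Corollary 2.6 shows that no fixed Crank–Nicolson parameter can remove it either. Neither result covers a parameter $\alpha$ tending to one with $T$, or resampling at intermediate times.

We have also not treated drifts that depend on the smooth components, such as Langevin dynamics in a periodic potential. There Lemma 4.3 would need a different proof.

## Appendix A. Proof of Lemma 2.3

Under $\mathbb P^\circ$, equation (2.2) gives $d(C^{-1}Z)=-C^{-1}g\,(\eta\,dt+dW)'$. Hence
$$
U_t=Z_0'C(T)^{-1}g(T-t)-\int_0^tg(T-t)'C(T-s)^{-1}g(T-s)\,\big(\eta(Y_s)\,ds+dW_s\big).
$$
By Lemma 4.1, the scalar kernel has modulus at most $c/(T-s)$. With a constant $c_T$ depending on $T$, this gives
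$$
|U_t|\le c_T|Z_0|+c\log(T/\tau)+|\Xi_t|. \tag{A.1}
$$
Here $\Xi$ is a centred Gaussian process that does not depend on $x_0$ or $v$, and $\mathbb E^\circ|\Xi_t|^2\le c/\tau$. Jensen's inequality, with the probability density proportional to $\tau^{-1/2}$ on $[0,T]$, shows that $\int_0^T|\Xi_t|\,dt$ has all exponential moments.

So the proposal extends to time $T$. For fixed $W$, Gronwall's lemma and the integrable bound (A.1) show that the path and $\Psi_T$ are continuous in $v$. Locally in $v$, the variable $\Psi_T$ has an integrable majorant.

We now argue as Delyon and Hu do in [9, Section 3]. Let $\tilde{\mathbb P}$ be the law of the auxiliary process. Its conditional law $\tilde{\mathbb P}^v$ given $LX_T=v$ is the $h$-transform by $\tilde\rho$, under which $d\bar Y=U\,dt+dW$. The bound (A.1) holds under this law too, as the case $\eta=0$. By Girsanov's theorem,
$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\int_0^T\eta'\,d\bar Y-\frac12\int_0^T|\eta|^2dt\Big).
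$$
The stochastic integral is a $\tilde{\mathbb P}$-almost sure limit of Riemann sums along a subsequence. For almost every $v$, it therefore agrees with the stochastic integral under $\tilde{\mathbb P}^v$. Under that law the density equals
$$
\Psi_T\exp\Big(\int_0^T\eta'dW-\frac12\int_0^T|\eta|^2dt\Big).
$$
The second factor transforms $\tilde{\mathbb P}^v$ into $\mathbb P^\circ$. Thus, for bounded measurable $F$ and $\phi$,
$$
\mathbb E\big[F(X)\phi(LX_T)\big]=\int\phi(v)\,\tilde\rho(0,x_0)\,\mathbb E^\circ[F\Psi_T]\,dv .
$$
This proves the formulas for $\rho$ and $\mathbb P^\star$.

The function $\tilde\rho$ is space-time harmonic for the auxiliary process. By Itô's formula, under $\mathbb P$ the stochastic exponential of $\int U'dW$ equals $\tilde\rho(t,X_t)/(\tilde\rho(0,x_0)\Psi_t)$. This is $d\mathbb P^\circ/d\mathbb P$ on $\mathcal F_t$. Part (a) now follows from the Markov property of the proposal.

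Finally, let $T=1$. By (A.1), $\log\mathbb E^\circ e^{2|\log\Psi_1|}\le c(1+|Z_0|)$. By Jensen's inequality, the same bound holds for $|\log\mathbb E^\circ\Psi_1|$. Jensen's inequality also gives
$$
\mathbb E^\star|\log\Psi_1|\le\log\mathbb E^\star e^{|\log\Psi_1|}\le\log\mathbb E^\circ e^{2|\log\Psi_1|}-\log\mathbb E^\circ\Psi_1 .
$$
This proves (b). ∎

## Appendix B. Two facts about the sampler

The following facts do not involve diffusions. We include proofs for completeness and claim no novelty for them. Let $\mathbb W$ be Wiener measure, and let $\mu=w\mathbb W$ be a probability measure with $w>0$. Let $\mu_N$ be the law of the sampler after $N$ iterations, started from $\mathbb W$.

**Lemma B.1.**

(a) *If $\alpha=0$, then for every $R>0$,*
$$
\|\mu_N-\mu\|_{\rm TV}\le\mu(w>R)+\exp\big(-N\mu(w\le R)/R\big).
$$

(b) *For $\alpha\in[0,1)$, any acceptance rule and any event $A$,*
$$
\mu_N(A)\le(N+1)^{1/(1-\alpha)}\,\mathbb W(A)^{1/(1+\alpha)} .
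$$

*Proof.* (a) The weight $w$ is stochastically larger under $\mu$ than under $\mathbb W$. So we can couple the sampler with a stationary copy whose initial weight is at least as large. Use the same proposals and uniform variables for both.

The order of the weights persists while the stationary copy rejects, and the two chains merge when it accepts. From $\omega$, it accepts with probability
$$
\int\min\big(1/w(\omega),\,1/w(\omega_1)\big)\,\mu(d\omega_1).
$$
This is at least $\mu(w\le R)/R$ when $w(\omega)\le R$.

(b) Let $f_j=d\mu_j/d\mathbb W$, and let $\mathcal T$ be the proposal operator. The current state is either the initial state or an earlier proposal, so
$$
f_j\le1+\sum_{i<j}\mathcal Tf_i .
$$
In particular each $f_j$ is bounded. If $\alpha=0$, then $\mathcal Tf_i=1$ and the claim follows.

Let $\alpha>0$, and take norms with respect to $\mathbb W$. Nelson's inequality [14] states that $\|\mathcal Tf\|_p\le\|f\|_{1+\alpha^2(p-1)}$ for $p>1$; see also [15, Section 1.4]. Take $p=1+1/\alpha$. Interpolation and $\|f_i\|_1=1$ give
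$$
\|\mathcal Tf_i\|_p\le\|f_i\|_{1+\alpha}\le\|f_i\|_p^\alpha .
$$
So $M=\max_{j\le N}\|f_j\|_p$ satisfies $M\le(N+1)M^\alpha$. Hölder's inequality completes the proof. ∎
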